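\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title{\bf A Short Convergence Proof for the Nonparametric Schr\"odinger Bridge Time Series Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheng, Song and Sun proved that the regularized Schr\"odinger Bridge Time Series (SBTS) generator has squared Wasserstein error $\mathcal O(h)+\mathcal O(\epsilon)$, where $h$ is the Euler step and $\epsilon$ is the weight of a Gaussian component added to the target. We give a short, self-contained proof. It rests on one estimate, which compares the empirical drift at one point with the exact drift at another, and one use of the discrete Gronwall inequality. It needs no a priori moment bounds for the scheme, no Taylor expansion of the kernel bias, and no strong well-posedness theory. The hypotheses are weaker than the original ones, and the square root of the original sample size suffices.

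\medskip
\noindent{\bf Keywords:}~~Schr\"odinger bridge, time series, kernel estimation, Euler--Maruyama scheme, Wasserstein distance
\end{abstract}

\section{Introduction}

Synthetic time series are useful when real trajectories are scarce or confidential, for instance in stress testing and in the training of hedging strategies. The SBTS method of Hamdouche, Henry-Labord\`ere and Pham \cite{HHP} produces them without fitting a neural network. It simulates a diffusion whose drift depends on the past observations and whose values at the observation times have the joint law $\mu$ of the data. The drift is a quotient of two conditional expectations, each of which is replaced by a kernel average over samples.

Sheng, Song and Sun \cite{SSS} analyze the resulting Euler scheme after mixing $\mu$ with a Gaussian law of weight $\epsilon$, a regularization used earlier in \cite{Huang}. Their main result \cite[Theorem~4.3]{SSS} concerns a series in $\R^d$ observed at times $1,\dots,N$. On $[n,n+1)$, take a bandwidth $H$ of order $h^{1/2}$ and a sample size $M$ of order $h^{-(n+1)d-2}$. Then the generated law satisfies
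\begin{equation}\label{goal}
\cW_2^2(\mu^{\epsilon,N,M},\mu)\le C_\epsilon h+C\epsilon .
\end{equation}
In that result, as here, the coefficient of $h$ depends on $\epsilon$, and fresh samples are drawn at each Euler step \cite[Theorem~4.2 and Remark~4.2]{SSS}.

The proof in \cite{SSS} establishes regularity of the drift, bounds the moments of its estimated numerator and denominator, and expands their biases to second order. It then runs three Gronwall arguments, each followed by a recursion over the observation intervals: one for the moments of the diffusion, one for the moments of the scheme, and one for the error. We know of no other proof of \eqref{goal} for general $N$. The closest later work is that of Sun \cite{Sun}, which uses relative entropy to handle a reused data set. It treats one observation time, where there is no history and no smoothing kernel. Mazhar and Pham \cite{MP} study the statistical error of the SBTS drift itself, and Bocchi \cite{Bocchi} proves consistency of regularized kernel estimators for more general reference processes. For one observation time and a known density, entropy-based error bounds appear in \cite{TR,KN}.

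This paper makes the following contributions.
\begin{itemize}
\item We derive \eqref{goal}, together with the strong error estimate behind it, from a single drift estimate (Lemma~\ref{lem:drift}). The numerator and denominator of the drift, viewed as one vector, are an average of a fixed Lipschitz function. So is the mean of their estimator. Comparing the two averages at \emph{different} points controls the kernel bias, the time discretization and the propagation of earlier errors at once. Since the exact drift is bounded, passing to the quotient costs only a constant factor, and no separate moment analysis is needed.
\item The same proof shows that $M$ of order $h^{-(n+1)d/2-1}$ is enough. The kernel need not be symmetric, and the numerator and denominator may share their samples.
\end{itemize}

Several ingredients are known. From \cite{SSS} we keep the coupling through a common Brownian motion, the scaling computation of the variance, and the coupling of $\mu$ with its regularization. Boundedness of the drift is familiar for one observation time; see \cite{TR,Huang} and \cite[Lemma~2.2]{Sun}. In that case the effective sample size $Mh^{d/2}$ also appears in \cite[Theorem~3.1]{Sun}. The algebraic identity \eqref{quotient} is a standard device for ratio estimators.

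Section~2 fixes the notation, and Section~3 states the hypotheses and the scheme. Section~4 contains the whole proof. Section~5, which is not needed for \eqref{goal}, shows that for small steps $C_\epsilon$ can be taken polynomial in $1/\epsilon$. Section~6 concludes.

\section{Preliminaries and notation}

\subsection{Notation}
As in \cite{SSS}, the observation times are $1,\dots,N$, and a law is identified with its density. The target $\mu$ is a probability density on $(\R^d)^N$, and $\mu_n$ is the marginal density of $x_{1:n}=(x_1,\dots,x_n)$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I_d)$, and let $G\sim\mathcal N(0,I_d)$. With $x_0=0$, put
\[
\mu_n^G(x_{1:n})=\prod_{j=1}^n\varphi_1(x_j-x_{j-1}),\qquad \mu^G=\mu_N^G,\qquad f_n=\frac{\mu_n}{\mu_n^G},\qquad f_0=1 .
\]
A \emph{state} at time $t\in[n,n+1)$ is a vector $z=(x_{1:n},x)\in(\R^d)^{n+1}$, consisting of the past observations and the current position. The gradient in the last block is denoted by $\nabla_x$. Norms are Euclidean, and $\cW_2^2(\nu,\nu')$ is the infimum of $\E|Y-Y'|^2$ over all couplings $Y\sim\nu$, $Y'\sim\nu'$.

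\subsection{The regularized Schr\"odinger bridge for time series}
For $\epsilon\in(0,1)$, let $\mu^\epsilon=(1-\epsilon)\mu+\epsilon\mu^G$ and $\delta=\epsilon/(1-\epsilon)\ge\epsilon$. For $t\in[n,n+1)$, define
\begin{equation}\label{drift}
u(t,z)=\E f_{n+1}\bigl(x_{1:n},x+\sqrt{n+1-t}\,G\bigr),\qquad v=\nabla_xu,\qquad \alpha^\epsilon=\frac{v}{\delta+u}.
\end{equation}
This is the drift in \cite[(3.2)]{SSS}. The regularized SBTS diffusion is
\begin{equation}\label{sde}
X_t^\epsilon=\int_0^t\alpha^\epsilon(s,Z_s^\epsilon)\dd s+W_t,\qquad Z_t^\epsilon=(X_1^\epsilon,\dots,X^\epsilon_{\lfloor t\rfloor},X_t^\epsilon),
\end{equation}
where $W$ is a standard Brownian motion. By \cite{HHP}, its law minimizes the entropy relative to Wiener measure among the path laws whose observations have law $\mu^\epsilon$. We use only the fact that $X^\epsilon_{1:N}\sim\mu^\epsilon$, which is proved in Lemma~\ref{lem:bridge}.

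\section{The kernel estimator and the time discretization}

The following assumptions are in force throughout. The first two hold for $n=1,\dots,N$ with a common constant $L$.

\begin{ass}[Density ratios]\label{as:f}
The function $f_n$ is $C^1$, and $f_n$ and $\nabla f_n$ are $L$-Lipschitz.
\end{ass}

\begin{ass}[Weighted densities]\label{as:g}
For all $y\in(\R^d)^n$, we have $\mu_n(y)/\mu_n^G(y)^2\le L(1+|y|)$.
\end{ass}

\begin{ass}[Kernel]\label{as:K}
The kernel $K$ is a probability density on $\R^d$ with $\int|r|K(r)\dd r<\infty$ and $\int(1+|r|)K(r)^2\dd r<\infty$.
\end{ass}

These follow from Assumptions 3.2, 3.3 and 4.1 of \cite{SSS}, respectively; the function $g_n$ there equals $(2\pi)^{-nd}\mu_n/(\mu_n^G)^2$. Assumption~\ref{as:g} implies that $f_n$ is bounded and that $\mu$ has a finite second moment.

For $t\in[n,n+1)$, consider the probability density
\[
q_t(y)=\varphi_{n+1-t}(y_{n+1})\prod_{j=1}^nH^{-d}K(y_j/H),\qquad y\in(\R^d)^{n+1}.
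\]
A \emph{batch} consists of two families $(Y^i)_{i\le M}$ and $(\widetilde Y^i)_{i\le M}$, each i.i.d.\ with law $\mu_{n+1}$. They are data samples truncated after time $n+1$. The families are independent in \cite{SSS}, but we allow any dependence between them. Set
\begin{equation}\label{estimator}
\widehat u(t,z)=\frac1M\sum_{i=1}^M\frac{q_t(z-\widetilde Y^i)}{\mu_{n+1}^G(\widetilde Y^i)},\qquad
\widehat v(t,z)=\frac1M\sum_{i=1}^M\frac{\nabla_xq_t(z-Y^i)}{\mu_{n+1}^G(Y^i)},\qquad
\alpha^{\epsilon,M}=\frac{\widehat v}{\delta+\widehat u}.
\end{equation}
This is exactly the estimator \cite[(3.7)]{SSS}: in the notation used there, $(\widehat u,\widehat v)=C_tC_G^{-(n+1)}(e^{\epsilon,M},d^{\epsilon,M})$.

Let $h=1/m$ for an integer $m\ge1$. The Euler--Maruyama scheme, interpolated between grid points, is
\begin{equation}\label{scheme}
\widehat X_t=\int_0^ta_s\dd s+W_t,\qquad a_t=\alpha^{\epsilon,M}(kh,\widehat Z_{kh})\quad\text{for }t\in I_k:=[kh,(k+1)h),
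\end{equation}
where $0\le k<Nm$ and $\widehat Z_t=(\widehat X_1,\dots,\widehat X_{\lfloor t\rfloor},\widehat X_t)$. Following \cite[Remark~4.2]{SSS}, each step has its own batch, and the batches and $W$ are mutually independent. The law of $\widehat X_{1:N}$ is denoted by $\mu^{\epsilon,N,M}$.

Finally, fix $\kappa\ge1$. We assume that the parameters used on $[n,n+1)$ satisfy
\begin{equation}\label{parameters}
\kappa^{-1}h^{1/2}\le H\le\kappa h^{1/2},\qquad M\ge\kappa^{-1}h^{-(n+1)d/2-1}.
\end{equation}
Since $h\le1$, this includes the choice made in \cite{SSS}.

\section{Error estimates}

We construct the diffusion, prove the drift estimate, and then compare the two processes. Below, $C$ denotes a constant that depends only on $d,N,L,K,\kappa$, while $C_\epsilon$ may also depend on $\epsilon$. Both may change from line to line.

\subsection{Construction of the regularized diffusion}
The construction is the classical change of measure of \cite{Follmer}, in the form used in \cite{HHP}. A weak solution is all that we need.

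\begin{lem}\label{lem:bridge}
We have $|\alpha^\epsilon|\le L/\epsilon$. On some probability space, \eqref{sde} has a solution $(X^\epsilon,W)$ with $X^\epsilon_{1:N}\sim\mu^\epsilon$.
\end{lem}

\begin{proof}
The bound follows from $|v|\le L$ and $u\ge0$. Let $X^\epsilon$ be the canonical process under Wiener measure $\mathbb W$. Integrating out the last variable of $\mu_{n+1}$ gives $u(n,(x_{1:n},x_n))=f_n(x_{1:n})$, and $u(t,\cdot)\to f_{n+1}$ uniformly as $t\uparrow n+1$. By the Markov property,
\[
U_t=\epsilon+(1-\epsilon)u(t,Z_t^\epsilon)
\]
is therefore a continuous positive martingale, with $U_0=1$ and terminal value $U_N=(\mu^\epsilon/\mu^G)(X^\epsilon_{1:N})$. Between observation times, $u$ is smooth in $(t,x)$ and $\partial_tu+\frac12\Delta_xu=0$. Hence It\^o's formula gives $\mathrm dU_t=U_t\,\alpha^\epsilon(t,Z_t^\epsilon)\cdot\mathrm dX_t^\epsilon$. Under the measure $U_N\mathbb W$, the vector $X^\epsilon_{1:N}$ has law $\mu^\epsilon$, and the process $W$ defined by \eqref{sde} is a Brownian motion by Girsanov's theorem.
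\end{proof}

\subsection{A two-point estimate for the kernel drift}
The variance of the estimator grows as the next observation time approaches. To record this, write $k=nm+l$ with $0\le l<m$, and put $\rho_k=(m-l)^{-3/2}$. Then
\begin{equation}\label{weights}
\rho_k\le1,\qquad \sum_{k<Nm}\rho_k\le3N .
\end{equation}

\begin{lem}\label{lem:drift}
For $k=nm+l<Nm$, $t\in I_k$ and any deterministic states $z,z'\in(\R^d)^{n+1}$,
\[
\E\bigl|\alpha^{\epsilon,M}(kh,z)-\alpha^\epsilon(t,z')\bigr|^2\le C\epsilon^{-4}\bigl(|z-z'|^2+h+\rho_k(1+|z|)\bigr).
\]
\end{lem}

\begin{proof}
Evaluate the estimated quantities at $(kh,z)$ and the exact ones at $(t,z')$. Write $\widehat\Phi=(\widehat u,\widehat v)$, $\Phi=(u,v)$, $\tau=n+1-kh=(m-l)h$ and $\tau'=n+1-t$.

\smallskip\noindent\textit{Step 1: The quotient.}
Since $v=\alpha^\epsilon(\delta+u)$,
\begin{equation}\label{quotient}
\alpha^{\epsilon,M}-\alpha^\epsilon=\frac{(\widehat v-v)-\alpha^\epsilon\,(\widehat u-u)}{\delta+\widehat u}.
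\end{equation}
As $\widehat u\ge0$ and $|\alpha^\epsilon|\le L/\epsilon$, this has norm at most $C\epsilon^{-2}|\widehat\Phi-\Phi|$. It remains to bound the two terms of
\[
\E|\widehat\Phi-\Phi|^2=|\E\widehat\Phi-\Phi|^2+\E|\widehat\Phi-\E\widehat\Phi|^2 .
\]

\noindent\textit{Step 2: The mean.}
The map $F=(f_{n+1},\nabla_xf_{n+1})$ is Lipschitz by Assumption~\ref{as:f}. From \eqref{estimator} and an integration by parts in the last block, we get $\E\widehat u=q_{kh}*f_{n+1}$ and $\E\widehat v=(\nabla_xq_{kh})*f_{n+1}=q_{kh}*\nabla_xf_{n+1}$. Thus, if $V_1,\dots,V_n\sim K$ and $G$ are independent,
\[
\E\widehat\Phi=\E F\bigl(z-(HV_1,\dots,HV_n,\sqrt\tau\,G)\bigr),\qquad
\Phi=\E F\bigl(z'-(0,\dots,0,\sqrt{\tau'}\,G)\bigr).
\]
Since $\E|V_j|<\infty$, $H\le\kappa\sqrt h$ and $0\le\sqrt\tau-\sqrt{\tau'}\le\sqrt h$, it follows that
\[
|\E\widehat\Phi-\Phi|\le C\bigl(|z-z'|+\sqrt h\bigr).
\]

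\noindent\textit{Step 3: The variance.}
Each coordinate of $\widehat\Phi$ is an average of $M$ i.i.d.\ terms. Bounding their variances by their second moments and using Assumption~\ref{as:g}, we obtain
\[
\E|\widehat\Phi-\E\widehat\Phi|^2\le\frac LM\int\bigl(q_{kh}(y)^2+|\nabla_xq_{kh}(y)|^2\bigr)(1+|z|+|y|)\dd y .
\]
Substitute $y=(Hr_1,\dots,Hr_n,\sqrt\tau\,r_{n+1})$, so that $|y|\le\kappa|r|$. By Assumption~\ref{as:K} and $\tau\le1$, the right-hand side is at most
\[
\frac{L}{MH^{nd}\tau^{d/2}}\int\Bigl(1+\frac{|r_{n+1}|^2}{\tau}\Bigr)(1+|z|+\kappa|r|)\,\varphi_1(r_{n+1})^2\prod_{j=1}^nK(r_j)^2\dd r
\le\frac{C(1+|z|)}{MH^{nd}\tau^{d/2+1}} .
\]
Finally, \eqref{parameters} gives $(MH^{nd}\tau^{d/2+1})^{-1}\le C(h/\tau)^{d/2+1}\le C\rho_k$.
\end{proof}

\subsection{Convergence of the Euler scheme}

\begin{thm}\label{thm:strong}
Let $(X^\epsilon,W)$ be any solution of \eqref{sde} that is independent of the batches, and let $W$ also drive \eqref{scheme}. Then
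\[
\E\max_{0\le k\le Nm}|\widehat X_{kh}-X^\epsilon_{kh}|^2\le C_\epsilon h .
\]
\end{thm}

\begin{proof}
Put $\cE_k=\E\max_{j\le k}|\widehat X_{jh}-X^\epsilon_{jh}|^2$, so that $\cE_0=0$. The noise cancels in the difference, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{difference}
\cE_k\le N\sum_{j<k}\int_{I_j}\E\bigl|\alpha^{\epsilon,M}(jh,\widehat Z_{jh})-\alpha^\epsilon(t,Z_t^\epsilon)\bigr|^2\dd t .
\end{equation}
Because $\alpha^\epsilon$ is bounded, $\E|X_t^\epsilon-X_s^\epsilon|^2\le C_\epsilon(t-s)$ for $0\le s\le t\le N$. Moreover, $\E|\widehat Z_{jh}-Z^\epsilon_{jh}|^2\le N\cE_j$. Hence, for $t\in I_j$,
\begin{equation}\label{states}
\E|\widehat Z_{jh}-Z_t^\epsilon|^2\le C_\epsilon(\cE_j+h),\qquad \E|\widehat Z_{jh}|\le C_\epsilon(1+\cE_j).
\end{equation}
The batch of step $j$ is independent of $(\widehat Z_{jh},Z_t^\epsilon)$, so Lemma~\ref{lem:drift} applies conditionally on this pair. By \eqref{states} and $\rho_j\le1$, the integrand in \eqref{difference} is at most $C_\epsilon(\cE_j+h+\rho_j)$. Summing with \eqref{weights}, we find a constant $B=C_\epsilon$ such that
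\[
\cE_k\le Bh+Bh\sum_{j<k}\cE_j,\qquad 0\le k\le Nm .
\]
By induction, $\cE_k\le Bh(1+Bh)^k\le Be^{BN}h$.
\end{proof}

\subsection{Convergence of the generated distribution}
The next statement contains \cite[Theorem~4.3]{SSS}.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:f}--\ref{as:K} and \eqref{parameters} hold. For every $\epsilon\in(0,1)$ and every $h=1/m$,
\[
\cW_2^2(\mu^{\epsilon,N,M},\mu^\epsilon)\le C_\epsilon h,\qquad
\cW_2^2(\mu^{\epsilon,N,M},\mu)\le C_\epsilon h+2\epsilon\,\cW_2^2(\mu^G,\mu).
\]
\end{thm}

\begin{proof}
Take the solution from Lemma~\ref{lem:bridge} and adjoin independent batches to its probability space. Then $(\widehat X_{1:N},X^\epsilon_{1:N})$ is a coupling of $\mu^{\epsilon,N,M}$ and $\mu^\epsilon$, and Theorem~\ref{thm:strong} gives the first bound. To transport $\mu^\epsilon$ to $\mu$, leave the common part $(1-\epsilon)\mu$ in place and move $\epsilon\mu^G$ optimally to $\epsilon\mu$. This shows that
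\begin{equation}\label{mixture}
\cW_2^2(\mu^\epsilon,\mu)\le\epsilon\,\cW_2^2(\mu^G,\mu)\le C\epsilon .
\end{equation}
The second bound follows from the triangle inequality.
\end{proof}

\begin{rem}
The smaller sample size has two sources. First, in \eqref{quotient} the error of the denominator is multiplied by the bounded exact drift. In \cite[Theorem~4.1]{SSS} its statistical part is multiplied by the empirical numerator. The resulting product is factored using the independence of the two families, and it produces $H^{-2nd}\tau^{-d-1}$ where we have $H^{-nd}\tau^{-d/2-1}$. Second, we sum the variances over the steps instead of bounding each by the largest one.
\end{rem}

\section{Further extension}

Gronwall's inequality gives a constant that is exponential in a power of $1/\epsilon$. For small steps, Lemma~\ref{lem:drift} and relative entropy, written $D(\cdot\|\cdot)$, give a polynomial constant. Step~2 below is the usual completion of the square for the F\"ollmer drift \cite{Follmer,Lehec}; related entropy estimates are used in \cite{TR,KN,Sun}.

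We need two published facts. Say that a law $\pi$ on a Euclidean space satisfies $\mathbf T_2(c)$ if $\cW_2^2(\nu,\pi)\le c\,D(\nu\|\pi)$ for every law $\nu$. The standard Gaussian satisfies $\mathbf T_2(2)$ \cite{Talagrand}. If $\pi$ satisfies $\mathbf T_2(c)$, $\psi$ is bounded and $e^\psi\pi$ is a probability measure, then $e^\psi\pi$ satisfies $\mathbf T_2(8c\,e^{\sup\psi-\inf\psi})$ \cite{GRS}. Now $\mu^G$ is an invertible linear image of a standard Gaussian, and $\epsilon\le\mu^\epsilon/\mu^G\le C$. Therefore
\begin{equation}\label{transport}
\cW_2^2(\nu,\mu^\epsilon)\le C\epsilon^{-1}D(\nu\|\mu^\epsilon)\qquad\text{for every law }\nu .
\end{equation}

\begin{thm}
Under the hypotheses of Theorem~\ref{thm:main}, if $h\le\epsilon^3$, then
\[
\cW_2^2(\mu^{\epsilon,N,M},\mu)\le C(\epsilon^{-6}h+\epsilon).
\]
In particular, for $h<1$ the choice $\epsilon=h^{1/7}$ gives $\cW_2^2(\mu^{\epsilon,N,M},\mu)\le Ch^{1/7}$.
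\end{thm}

\begin{proof}
Write $\nu=\mu^{\epsilon,N,M}$, $b_t=\alpha^\epsilon(t,\widehat Z_t)$ and $\underline t=h\lfloor t/h\rfloor$, and set
\[
A=\E\int_0^N|a_t|^2\dd t,\qquad S=\E\int_0^N|a_t-\alpha^\epsilon(t,\widehat Z_{\underline t})|^2\dd t .
\]

\noindent\textit{Step 1: The drift error along the scheme.}
Apply Lemma~\ref{lem:drift} conditionally, with $z=z'=\widehat Z_{\underline t}$. Induction over the steps shows that $A<\infty$. Since $\E|\widehat Z_t|\le C(1+\sqrt A)$, the lemma and \eqref{weights} also give $S\le C\epsilon^{-4}h(1+\sqrt A)$. As $h\le\epsilon^3$,
\[
A\le2S+2NL^2\epsilon^{-2}\le C\epsilon^{-1}\sqrt A+C\epsilon^{-2}.
\]
Hence $A\le C\epsilon^{-2}$ and $S\le C\epsilon^{-5}h$. The identity \eqref{quotient}, applied to two values of the Lipschitz pair $(u,v)$, shows that $\alpha^\epsilon(t,\cdot)$ is $C\epsilon^{-2}$-Lipschitz. Also $\E\int_0^N|\widehat Z_t-\widehat Z_{\underline t}|^2\dd t\le2h^2A+2Ndh\le Ch$. It follows that
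\[
\E\int_0^N|a_t-b_t|^2\dd t\le2S+C\epsilon^{-4}h\le C\epsilon^{-5}h .
\]

\noindent\textit{Step 2: The entropy.}
Given the batches and the past, the $k$-th Euler increment has law $\mathcal N(ha_{kh},hI_d)$. Its entropy relative to $\mathcal N(0,hI_d)$ is $h|a_{kh}|^2/2$. The chain rule and the data processing inequality thus give $D(\nu\|\mu^G)\le A/2$. As in Lemma~\ref{lem:bridge}, the process $\log\bigl(\epsilon+(1-\epsilon)u(t,\widehat Z_t)\bigr)$ is continuous and runs from $0$ to $\log(\mu^\epsilon/\mu^G)(\widehat X_{1:N})$. Its It\^o differential is $(a_t\cdot b_t-\frac12|b_t|^2)\dd t+b_t\cdot\mathrm dW_t$, and $b$ is bounded. Consequently,
\[
D(\nu\|\mu^\epsilon)=D(\nu\|\mu^G)-\E\log\frac{\mu^\epsilon}{\mu^G}(\widehat X_{1:N})\le\frac12\,\E\int_0^N|a_t-b_t|^2\dd t\le C\epsilon^{-5}h .
\]
We conclude by \eqref{transport}, \eqref{mixture} and the triangle inequality.
\end{proof}

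\section{Conclusion and future work}

The convergence theorem of Sheng, Song and Sun follows from a two-point estimate for the drift and one Gronwall argument, with weaker hypotheses and fewer samples. Like theirs, our proof uses a fresh batch at each step. It would be interesting to extend the analysis of a reused data set in \cite{Sun} to several observation times, and to determine the best dependence on $M$ and $\epsilon$.

\end{document}
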